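# AN ELEMENTARY PROOF OF THE KIMELDORF–WAHBA CORRESPONDENCE BETWEEN STATIONARY GAUSSIAN PRIORS AND $L$-SPLINES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Fix a real polynomial $p(z)=\sum_{j=0}^m a_jz^j$ of degree $m\ge1$ having no zero on the imaginary axis, and put

$$L=p(D),\qquad L^*=p(-D),\qquad D=d/dt. \tag{1.1}$$

Fix also real points $t_1<\cdots<t_n$. For a function $x$, the column vector with entries $x(t_j)$ is written $\mathbf x$. Integrals without limits extend over the real line.

DEFINITION. A function $x\in C^{2m-2}$ is an *$L$-spline* with knots $\{t_j\}$ if it solves $L^*Lx=0$ away from the knots. A real function $x$ is *admissible* if $x\in\mathscr L_2$ and $x^{(m-1)}$ is absolutely continuous on bounded intervals.

A data vector $y$ gives rise to two problems over the admissible functions.

(i) *Curve fitting.* Subject to $\mathbf x=y$, minimize

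$$\int (Lx)^2\,dt. \tag{1.2}$$

(ii) *Smoothing.* For a given symmetric positive definite matrix $B$, minimize

$$(\mathbf x-y)^{\mathsf T}B^{-1}(\mathbf x-y)+\int (Lx)^2\,dt. \tag{1.3}$$

Kimeldorf and Wahba [6, Theorems 3.1 and 3.2] proved that each problem has a unique solution, which is both an $L$-spline and the posterior mean for a certain stationary Gaussian prior. They construct a reproducing kernel Hilbert space with the Fourier–Plancherel transform and minimize in that space. They then identify the space by a mollification and density argument, and obtain the spline property separately, by spectral factorization and residues.

Streamlined accounts of the Hilbert space step are given in [3] and [5]. That step still leaves the abstract norm to be identified with (1.2). General treatments of this identification, such as [2] and [10], rest on the theory of distributions. Raket [7] works directly with Green's functions, for $L=D$ on a bounded interval.

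This paper proves both theorems, under their original hypotheses, by calculus. The main step is to apply to the prior covariance the twice-integrated form of $L^*L$. This operator may be taken under the integral sign, where it cancels the spectral density and leaves $|t|/2$. The spline property is read off from that identity, and the minimum property follows from it by integration by parts.

Several ingredients are classical. The relation between covariances and Green's functions goes back to Dolph and Woodbury [1]. Proving a minimum property by integrating by parts and expanding a square is the method of Holladay [4]; see [9] for $L$-splines and [8] for smoothing. Integrating twice to obtain convergence is Riemann's device from the theory of trigonometric series [11, Chapter IX]. What is offered here is its use to prove the correspondence, which I have not seen elsewhere.

**2. The prior and the estimate.** Write $P(\lambda)=p(i\lambda)$. The hypothesis on $p$ says that $P$ has no real zeros, so $|P(\lambda)|^2\ge\varepsilon(1+\lambda^2)^m$ for some $\varepsilon>0$. Let $\{X(t)\}$ be a real stationary Gaussian process with mean zero and spectral density $(2\pi)^{-1}|P(\lambda)|^{-2}$. This density is even, so $E[X(s)X(t)]=K(t-s)$, where

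$$K(t)=\frac1{2\pi}\int\frac{\cos\lambda t}{|P(\lambda)|^2}\,d\lambda. \tag{2.1}$$

The observations are $y_j=X(t_j)+e_j$, with $e\sim N(0,B)$ independent of the process. The matrix $B$ is either positive definite or zero. The Bayes estimate is $\hat x(t)=E[X(t)\mid y]$.

The matrix $\Sigma=[K(t_j-t_k)]$ is positive definite. Indeed, the exponentials $e^{it_j\lambda}$ are linearly independent, so for real $v\ne0$

$$v^{\mathsf T}\Sigma v=\frac1{2\pi}\int\Big|\sum_j v_je^{it_j\lambda}\Big|^2\,|P(\lambda)|^{-2}\,d\lambda>0 .$$

Let $k(t)$ be the vector with entries $K(t-t_j)$. The variable $X(t)-k(t)^{\mathsf T}(\Sigma+B)^{-1}y$ has mean zero and is uncorrelated with $y$. By joint normality it is independent of $y$. This gives the usual regression formula

$$\hat x(t)=\sum_{j=1}^n c_jK(t-t_j),\qquad c=(\Sigma+B)^{-1}y. \tag{2.2}$$

From now on $y$ is fixed. At the knots, (2.2) reads

$$\hat{\mathbf x}=\Sigma c=y-Bc. \tag{2.3}$$

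**3. The correspondence.** We first describe $K$.

LEMMA 3.1. *The function $K$ of* (2.1) *has the following properties.*

(a) *$K\in C^{2m-2}$, and $(-1)^ma_m^2K^{(2m-2)}(t)-\tfrac12|t|$ is of class $C^2$.*

(b) *$L^*LK(t)=0$ for $t\neq0$.*

(c) *For some $\alpha>0$, $K$ and each of its derivatives are $O(e^{-\alpha|t|})$ as $|t|\to\infty$.*

PROOF. Since $p(-z)p(z)$ is even, we can write $L^*L=a_0^2+D^2N$, where $N$ is a polynomial in $D^2$ with leading term $(-1)^ma_m^2D^{2m-2}$. For $u\in C^{2m-2}$ define

$$Tu(t)=Nu(t)-Nu(0)+a_0^2\int_0^t(t-s)u(s)\,ds. \tag{3.1}$$

Then $(Tu)''=L^*Lu$ wherever $u$ is of class $C^{2m}$.

For $u(t)=\cos\lambda t$ with $\lambda\ne0$, the function $Tu$ is even, vanishes at $0$, and has second derivative $|P(\lambda)|^2\cos\lambda t$. Hence $Tu(t)=|P(\lambda)|^2(1-\cos\lambda t)/\lambda^2$.

Because $\lambda^k|P(\lambda)|^{-2}$ is integrable for $0\le k\le 2m-2$, we may differentiate (2.1) under the integral sign $2m-2$ times, and $K\in C^{2m-2}$. Using Fubini's theorem for the last term of (3.1), we may therefore apply $T$ under the integral sign. The factor $|P|^2$ cancels:

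$$TK(t)=\frac1{2\pi}\int\frac{1-\cos\lambda t}{\lambda^2}\,d\lambda=\frac{|t|}2 . \tag{3.2}$$

(This familiar integral reduces by scaling to the case $t=1$. There the substitution $\lambda^{-2}=\int_0^\infty se^{-s|\lambda|}ds$ turns $\int(1-\cos\lambda)\lambda^{-2}d\lambda$ into $2\int_0^\infty(1+s^2)^{-1}ds=\pi$.)

Apart from $(-1)^ma_m^2K^{(2m-2)}$, the terms of $TK$ are a constant, a double integral of $K$, and multiples of derivatives of $K$ of order at most $2m-4$. All of these are $C^2$, so (3.2) gives (a). In particular $K$ is $C^{2m}$ away from $0$, and differentiating (3.2) twice gives (b).

Part (c) is a standard property of bounded solutions of equations with constant coefficients, and we recall the reason. By (b), $K(t)=\sum_r q_r(t)e^{rt}$ for $t>0$, where the $q_r$ are polynomials and $r$ runs over the zeros of $p(-z)p(z)$. None of these zeros has real part $0$. By (2.1), the translates $K(\cdot+s)$, $s\ge0$, are bounded on $(0,\infty)$. Their span is finite dimensional, so it contains limits of difference quotients and is stable under $D$. A suitable polynomial in $D$ isolates any one term $q_r(t)e^{rt}$, which is therefore bounded. Thus only terms with $\operatorname{Re}r<0$ occur. Since $K$ is even, (c) follows. ∎

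By Lemma 3.1, $K$ is admissible and $LK\in\mathscr L_2$. The same is then true of $\hat x$.

LEMMA 3.2. *If $h$ is admissible and $Lh\in\mathscr L_2$, then for every real $s$*

$$\int (LK)(t-s)\,(Lh)(t)\,dt=h(s). \tag{3.3}$$

PROOF. Translating $h$, we may take $s=0$. Choose a smooth function $\chi$ of compact support which equals $1$ on $[-1,1]$, and for $R\ge1$ put $g(t)=\chi(t/R)\,LK(t)$. By Lemma 3.1(a), the derivatives of $g$ up to order $m$ have one-sided limits at $0$. Those of order less than $m-1$ have no jump there, while

$$g^{(m-1)}(0+)-g^{(m-1)}(0-)=(-1)^m/a_m .$$

Integrate $g\,Lh$ by parts on each half-line, moving every derivative onto $g$. The boundary terms are $(-1)^ka_j\,g^{(k)}h^{(j-1-k)}$ with $0\le k<j\le m$. They vanish at infinity. At $0$ they cancel, except for $k=m-1$, $j=m$, which contributes

$$(-1)^{m-1}a_m\big[g^{(m-1)}(0-)-g^{(m-1)}(0+)\big]h(0)=h(0).$$

Thus, with $L^*g$ computed away from $0$,

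$$\int g\,Lh\,dt=h(0)+\int h\,L^*g\,dt. \tag{3.4}$$

By Lemma 3.1(b), $L^*g=0$ for $0<|t|<R$. By Lemma 3.1(c) and Leibniz's rule, $|L^*g|\le Ce^{-\alpha|t|}$ with $C$ independent of $R$. Since $h(t)e^{-\alpha|t|}$ is integrable, the last integral in (3.4) tends to $0$ as $R\to\infty$. The left side tends to $\int LK\cdot Lh\,dt$ by dominated convergence. ∎

We can now prove the two theorems of [6].

THEOREM 3.1. *Suppose that $P$ has no real zeros, and take the model of Section* 2 *with $B$ positive definite. Then $\hat x$ is*

(a) *an $L$-spline with knots $\{t_j\}$, and*

(b) *the only admissible function which minimizes* (1.3).

THEOREM 3.2. *Suppose that $P$ has no real zeros, and take the model of Section* 2 *with $B=0$. Then $\hat x$ is*

(a) *an $L$-spline with knots $\{t_j\}$, and*

(b) *the only admissible function which minimizes* (1.2) *subject to $\mathbf x=y$.*

PROOF OF BOTH THEOREMS. Part (a) follows from (2.2) and Lemma 3.1(a), (b).

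For (b), the criterion is finite at $\hat x$, so we need only consider admissible $x$ with $Lx\in\mathscr L_2$. Write $x=\hat x+h$. By (2.2) and (3.3) we have $\int L\hat x\cdot Lh\,dt=c^{\mathsf T}\mathbf h$, so

$$\int(Lx)^2dt=\int(L\hat x)^2dt+2c^{\mathsf T}\mathbf h+\int(Lh)^2dt. \tag{3.5}$$

If $B=0$, then $\hat x$ satisfies the constraint by (2.3). Any competitor therefore has $\mathbf h=0$, and the middle term of (3.5) vanishes.

If $B$ is positive definite, then (2.3) gives

$$(\mathbf x-y)^{\mathsf T}B^{-1}(\mathbf x-y)=(\hat{\mathbf x}-y)^{\mathsf T}B^{-1}(\hat{\mathbf x}-y)-2c^{\mathsf T}\mathbf h+\mathbf h^{\mathsf T}B^{-1}\mathbf h, \tag{3.6}$$

and the middle terms cancel when (3.5) and (3.6) are added.

In both cases the criterion at $x$ exceeds its value at $\hat x$ by at least $\int(Lh)^2dt$. If that integral is zero, then $h\equiv0$ by (3.3). ∎

**4. Discussion of the proof.** Lemmas 3.1 and 3.2 express the known facts that $K$ is the decaying Green's function of $L^*L$ and the reproducing kernel for (1.2). The usual short derivation of these facts starts from the distributional equation $L^*LK=\delta$. It presupposes Fourier inversion for tempered distributions, Plancherel's theorem, and the regularity of weak solutions. Identity (3.2) makes all three unnecessary, and it also replaces the factorization and contour integral of [6].

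No function space has to be constructed, shown complete, or identified with another. Nor do we need to prove that the intermediate derivatives of a competitor are square integrable, since only $h$ and $Lh$ appear in (3.4).

We took absolute continuity in the local sense, which gives the largest class of competitors. Since $\hat x^{(m)}$ is integrable over the whole line, the theorems also hold if absolute continuity is required globally.

The proof shows what the restriction to $\mathscr L_2$ is for. Let $\rho$ be the least value of $|\operatorname{Re}r|$ over the zeros $r$ of $p$. Lemma 3.1(c) holds for every $\alpha$ with $0<\alpha<\rho$, and the assumption $h\in\mathscr L_2$ served only to make $h(t)e^{-\alpha|t|}$ integrable. Hence, for any such $\alpha$, both theorems remain true when the condition $x\in\mathscr L_2$ is weakened to

$$\int|x(t)|\,e^{-\alpha|t|}\,dt<\infty. \tag{4.1}$$

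This fails for $\alpha>\rho$. Take $n=1$, $y_1\ne0$, and a zero $r$ of $p$ with $|\operatorname{Re}r|=\rho$. The function $y_1\operatorname{Re}e^{r(t-t_1)}$ satisfies (4.1), fits the datum, and is annihilated by $L$, whereas $\int(L\hat x)^2dt=c^{\mathsf T}\Sigma c>0$.
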